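# How Many Labels Does Power Control Need? Tight Sample Exponents for Rotation-Invariant Supervised and Unsupervised Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song et al. showed that, with good labels, supervised training of a power control network has stronger training-set guarantees than unsupervised training on the sum rate. We give a setting in which the comparison reverses on unseen channels. There are $K\to\infty$ users with independent Rayleigh fading and a fixed ratio $s$ of cross power to direct power. The learner reads the $K^2$ channel magnitudes, each transformed monotonically into a standard normal variable. It is rotation invariant, as is any fully connected network trained by gradient descent from a Gaussian first layer.

Let the labels be finite-precision stationary points, possibly globally optimal, from any solver that treats the users symmetrically. With $K^a$ labels and $a<3$, no such learner beats a channel-blind allocation by more than $o(1)$. With $a<4$, none exceeds the rate $(1+o(1))(\log K)/s$, although the optimum is at least $(1-o(1))\log K$. Both exponents are exact for optimal labels. With access to the sum-rate loss, the only threshold is $a=2$. Above it, some invariant learner attains the optimum, and one gradient step comes within any fixed fraction of $(\log K)/s$.

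## I. Introduction

**Motivation.** A power control network can be trained by *supervised learning* (SL), which fits the allocations of a solver [2], or by *unsupervised learning* (UL), which maximizes the sum rate directly [3]. Song et al. [1] compared the two on the training set. They proved that every zero-loss SL solution with stationary labels is stationary for UL (their Claim 2). They also proved that gradient descent (GD) drives the SL loss of a suitable wide network to zero, whereas their UL guarantee is only stationarity (their Claim 3).

A trained network is used on new channels, however. In the strong-interference experiments of [1], SL with 200,000 labels lost to a mostly unsupervised method. This raises the question of whether the advantage of SL can be extended to the test rate.

**Problem Statement and Contributions.** We use the Rayleigh model of [1], with normal-score inputs and rotation-invariant training. For $N=K^a$ snapshots, the best expected test rate is as follows.

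| | $a<2$ | $2<a<3$ | $3<a<4$ | $a>4$ |
|---|---|---|---|---|
| SL, optimal labels | $R_0+o(1)$ | $R_0+o(1)$ | $(1+o(1))\frac{\log K}{s}$ | $R^*-o(1)$ |
| UL | $R_0+o(1)$ | $R^*$ | $R^*$ | $R^*$ |

Here $R_0=O(1)$ is the best channel-blind rate and $R^*\ge(1-o(1))\log K$ is the optimum. The table rests on three results.

❶ With overwhelming probability, every stationary point of the sum rate has only polylogarithmically many active users. A finite-precision label therefore contains few bits.

❷ We prove that SL cannot exceed its entries in the table, for any user-symmetric solver returning such labels. The bounds hold for every depth, width and training time.

❸ We construct invariant learners that attain the table. For $a>2$, one UL gradient step already beats every invariant SL method with $a<3$ by a factor of order $\log K$.

To our knowledge, this is the first polynomial separation between the sample complexities of SL and UL for power control.

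**Notations.** Write $\ell=\log K$ and $d=K^2$. The normal distribution function and density are $\Phi$ and $\varphi$. Positive constants $c,C$ may depend on fixed parameters such as $s$ and $a$, and $K$ is large. A quantity is *negligible* if it is $O(K^{-M})$ for every $M$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

## II. Preliminaries

Let $G_{kj}=|h_{kj}|^2$ be the gain from transmitter $j$ to receiver $k$. Put $g_k=G_{kk}$, and let $G^\circ$ be $G$ with its diagonal set to zero. With unit noise, weights and power budgets, the problem is

$$\max_{p\in[0,1]^K}R=\sum_k\log(1+\gamma_k),\qquad \gamma_k=\frac{g_kp_k}{I_k},\quad I_k=1+(G^\circ p)_k. \tag{1}$$

A *stationary point* is a KKT point of (1). User $k$ is *active* if $p_k>0$. We write $w_k=\gamma_k/(1+\gamma_k)$.

**Setting 1 (Rayleigh fading with normal-score inputs).** Fix $s>0$ and let $\psi(t)=-\log(1-\Phi(t))$. A snapshot is a vector $x\sim\mathcal N(0,I_d)$ indexed by $[K]^2$, with

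$$g_k=\psi(x_{kk}),\qquad G_{kj}=s\,\psi(x_{kj})\quad(j\ne k).$$

The gains are independent exponentials, and $x_{kj}$ is a fixed increasing function of $|h_{kj}|$. The weak and strong scenarios of [1, Sec. VI] are $s=1$ and $s=100$. We write the sum rate as $R(p;x)$ and define

$$R^*=\mathbb E\max_pR(p;x),\qquad R_0=\max_p\mathbb E R(p;x).$$

• **Training Samples:** The learner receives $N=\lfloor K^a\rfloor$ independent snapshots $x^{(n)}$, with $a>0$ fixed.

• **Training Problems:** Each snapshot comes with feedback. In SL the feedback is a label $y^{(n)}$. In UL it is the function $R(\,\cdot\,;x^{(n)})$.

• **Test Rate:** Given a fresh snapshot $x$, the learner returns a possibly random $p\in[0,1]^K$. Its test rate is $\mathbb ER(p;x)$.

**Assumption 1 (invariant learner).** The law of $p$ is unchanged when one orthogonal matrix is applied to all of $x^{(1)},\dots,x^{(N)},x$ and the feedback is kept fixed.

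This holds for a network whose input enters through a dense layer, initialized with i.i.d. centered Gaussian or zero weights and trained by GD or stochastic GD [4], [5]. Indeed, rotating the inputs and the first-layer weights together preserves all pre-activations and commutes with the updates. Momentum, weight decay and arbitrary later layers are allowed. In particular, the assumption covers the training in [1, Claim 3] with its Gaussian first layer, once the outputs are clipped to $[0,1]$.

**Assumption 2 (labels).** Each label is a stationary point of (1), with entries rounded up to multiples of $2^{-b}$, where $b=K^{o(1)}$. The solver may be randomized, independently across snapshots. Permuting the users permutes the law of its output accordingly.

Any solver becomes symmetric if the users are shuffled before it is called. By *optimal labels* we mean the global maximizer, which is almost surely unique (Lemma 4), with $b=\lceil\ell^2\rceil$.

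**Lemma 1.** In Setting 1, $R_0\le2\log2+3/s$ and $R^*\ge(1-o(1))\ell$.

The proof is in Appendix B.

## III. The Size of a Stationary Label

**Claim 1.** In Setting 1, w.o.p. every stationary point of (1) has at most $\ell^{16}$ active users. This holds simultaneously for all networks obtained by increasing each direct gain by at most 1.

*Proof Outline.* A user can be active only if its direct gain exceeds a threshold set by interference and prices. If many users exceed their thresholds, the memoryless property makes a constant fraction exceed them by a fixed margin. Almost all of these have a strictly positive partial derivative, and a balance inequality limits their number. Appendix A gives the details.

**Remark 1.** A label thus contains $K^{o(1)}$ bits, however good the solver is. In contrast, one gradient of the UL loss at a low-power allocation approximates all $K$ direct gains.

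## IV. The Sample Complexity of SL and UL

### A. Main Results

**Claim 2 (lower bounds).** Consider Setting 1 and any learner satisfying Assumption 1.

1. If $a<2$, then for any kind of feedback the test rate is at most $R_0+o(1)$.
2. If $a<3$, then for SL under Assumption 2 the test rate is at most $R_0+o(1)$.
3. If $a<4$, then for SL under Assumption 2 the test rate is at most $(1+o(1))\ell/s$.

*Proof Outline.* An invariant learner effectively sees its inputs through an unknown rotation. Locating one input coordinate costs about $K^2$ bits, and all the labels together supply $NK^{o(1)}$ bits.

The difficulty is that these bits might concentrate on a few users, chosen by the data, and the learner could then schedule only those users. We exclude this by proving that every small block of coordinates receives little information. With $a<3$, no row of $G$ can be located. With $a<4$, no bounded set of cross gains in a row can be located, so the learner cannot exploit weak cross links. See Appendix C.

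**Claim 3 (matching upper bounds).** In Setting 1, there are learners satisfying Assumption 1 with the following test rates.

1. For UL with $a>2$, the rate is $R^*$. Moreover, for each fixed $\varepsilon>0$, one GD step on the UL loss of a one-layer sigmoid network, with a suitable initial bias and a step size at most polynomial in $K$, gives at least $(1-\varepsilon)\ell/s$.
2. For SL with optimal labels and $a>3$, the rate is at least $(1-o(1))\ell/s$.
3. For SL with optimal labels and $a>4$, the rate is at least $R^*-o(1)$.

The proof is in Appendix D.

### B. Discussion of Claims 2 and 3

**Comparison of UL and SL:** The network of [1, Claim 3], given normal-score inputs and optimal labels, fits its training set exactly. Yet for $a<3$ it earns only an $O(1/\log K)$ fraction of the optimum on new channels. For $a<4$ it earns at most a $1/s+o(1)$ fraction, which is 1% when $s=100$. Neither a better solver nor a larger network removes these limits.

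**Other Lower Bounds:** Ng [4] used rotation invariance to prove bounds of order $d$, and Claim 2(1) adapts his idea. Li, Zhang and Arora [5] obtained order $d^2$ for a designed Gaussian classification task by counting label bits. The bound of Lahoti et al. [6] for a synthetic mixture equals the number of subtasks times the input dimension, as our $K^3$ does. Ghosh et al. [7] separate soft from hard labels in logistic regression.

These works bound prediction error. That would not suffice here, because an allocation far from the label can have a good rate. Claim 2 bounds the rate itself, for every symmetric solver, and locates two separate thresholds. In the wireless literature, Shen et al. [8] compare generalization bounds of different architectures, but not of SL and UL.

**Tools from Earlier Work:** Direct-gain thresholding comes from [9], and the clique construction in Lemma 1 from [10]. We use a Brascamp–Lieb inequality from [11], concentration on the rotation group [12], Maurey's sampling argument, and the standard martingale method for free energies. Analyzing one large gradient step is a familiar device in feature learning [14].

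**Scope:** The lower bounds use exactly Gaussian inputs and rotation invariance. They do not cover raw magnitudes or RMSprop, both used in the experiments of [1], nor graph networks. Some restriction on the learner is necessary, since an unrestricted one could hard-code the solver. Apart from the GD statement, Claim 3 concerns general invariant learners, and those reaching $R^*$ are not efficient. All results are asymptotic, and we report no simulations.

## V. Consequences for Semi-Supervised Learning

The regularized method of [1] receives the rate function on all $N$ snapshots and labels on some of them. Under Setting 1 and Assumption 1, those labels cannot improve the best sample exponent. For $a<2$, Claim 2(1) applies even if every snapshot is labeled. For $a>2$, Claim 3(1) needs no labels. Labels may still ease the optimization, which is the role proposed for them in [1].

**Remark 2.** The SL bounds remain valid if the learner also sees any number of inputs without feedback. It could generate these Gaussian vectors itself without losing invariance. The value of an unlabeled snapshot therefore lies in evaluating the rate on it.

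## VI. Conclusion

For rotation-invariant learners on normal-score Rayleigh channels, optimal labels first become useful at $K^{3+o(1)}$ samples. When $s>1$, they yield near-optimal rates only at $K^{4+o(1)}$. With the sum-rate loss, $K^{2+o(1)}$ samples are necessary and sufficient for both goals. The corresponding exponents for raw magnitudes and adaptive optimizers are not settled here.

## Appendix A. Proof of Claim 1

We repeatedly use the following description of the hypersimplex.

**(H)** A probability vector with entries at most $1/m$ is a mixture of uniform distributions on $m$-element sets.

**Step 1: Typical channels.** Let $\nu=\lceil\ell^2\rceil$. Let $\mathcal E$ be the event that all gains are at most $\ell^2$ and every $\nu\times\nu$ submatrix of $G^\circ$ has mean within $s(1\pm\ell^{-1/4})$. By Bernstein's inequality, one submatrix fails with probability at most $2e^{-c\ell^{7/2}}$. There are at most $e^{2\nu\ell}$ submatrices, so $\mathcal E$ holds w.o.p. We work on $\mathcal E$.

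For $v\ge0$, let $\tilde v$ be $v$ capped at its $\nu$-th largest entry. By (H), the average of $(G^\circ\tilde v)_i$ over any $\nu$ rows is at least $\frac s2\|\tilde v\|_1$. Hence

$$(G^\circ v)_i\ge\tfrac s2\|\tilde v\|_1\quad\text{for all but at most }\nu\text{ indices }i. \tag{2}$$

The same holds for $G^{\circ\top}$. Apply (2) to an allocation $p$, and treat separately the at most $2\nu$ users that are capped or exceptional. For direct gains up to $2\ell^2$ this gives

$$\sum_kw_k\le R\le2\nu\log(1+2\ell^2)+4\ell^2/s\le\ell^3. \tag{3}$$

**Step 2: A uniform counting bound.** For $v,v'\in[0,1]^K$ define

$$\theta_j(v,v')=\big(1+(G^\circ v)_j\big)(G^{\circ\top}v')_j.$$

We approximate $v$ by a sparse vector. Keep its $\nu$ largest entries. The remainder has mass at most $\|\tilde v\|_1$. Replace it by the empirical distribution of $\lceil\ell^{12}\rceil$ draws proportional to it, scaled to the same mass. By Hoeffding's inequality, some outcome changes every entry of $G^\circ v$ by at most $2\ell^{-7/2}\|\tilde v\|_1$. Finally, round to multiples of $K^{-6}$.

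The resulting $\hat v$ lies in a deterministic set $\mathcal V$ of size at most $e^{\ell^{14}}$. Treat $v'$ in the same way using $G^{\circ\top}$, and put $\hat\theta_j=\theta_j(\hat v,\hat v')$. By (2), all but $2\nu$ indices satisfy

$$|\hat\theta_j-\theta_j|\le3\ell^{-3}\theta_j+K^{-3}.$$

For those indices, $|\hat\theta_j-\theta_j|\le1$ whenever either number is at most $2\ell^2$.

Now condition only on $G^\circ$, and fix a pair in $\mathcal V^2$. Given the set $\{j:g_j\ge\hat\theta_j-2\}$, each member satisfies $g_j\ge\hat\theta_j+3$ independently, with probability at least $e^{-5}$. Chernoff's bound and a union bound show that w.o.p., for all pairs,

$$\#\{j:g_j\ge\hat\theta_j-2\}\le\ell^{15}+C\,\#\{j:g_j\ge\hat\theta_j+3\}.$$

Consequently, for all $v,v'$ and all $g'$ with $g\le g'\le g+1$,

$$\#\{j:g'_j\ge\theta_j\}\le C\ell^{15}+C\,\#\{j:g'_j\ge\theta_j+2\}. \tag{4}$$

**Step 3: Stationarity.** Let $p$ be stationary for the direct gains $g'$. Put $T=\|p\|_1$, $\pi_i=w_i/I_i$ and $\theta_j=\theta_j(p,\pi)$. Differentiation gives

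$$I_j\,\partial_jR=\frac{g'_j}{1+\gamma_j}-\theta_j. \tag{5}$$

Every active user thus has $g'_j\ge\theta_j$. By (4), it suffices to count the users with $g'_j\ge\theta_j+2$.

By (3), at most $C\ell^5$ of them have $\gamma_j\ge1/(2\ell^2)$. For each of the others, (5) is at least 1. Such a user has $p_j=1$ and $\partial_jR\ge1/(\ell^2(1+T))$.

Let $A$ be the set of indices satisfying (2) for $v=p$. Since $T\le\|\tilde p\|_1+\nu$, we have $I_i\ge c(1+T)/\nu$ on $A$. Using $p_j\partial_jR=\pi_jI_j-p_j(G^{\circ\top}\pi)_j$ and (3),

$$\sum_{j\in A}p_j\partial_jR\le\sum_{i\in A}\pi_i\Big(1+\sum_{j\notin A}G^\circ_{ij}p_j\Big)\le\frac{C\ell^9}{1+T}.$$

Every term on the left is nonnegative by stationarity. So at most $C\ell^{11}+\nu$ users are of the second kind, and (4) leaves at most $C\ell^{15}\le\ell^{16}$ active users. ∎

## Appendix B. Proof of Lemma 1

We first prove an inequality that is also needed later. Fix $\lambda>0$ and an integer $m\ge2$. For each $p$ there are weights $\mu_{k,S}(p)\ge0$ of total at most 1, indexed by users $k$ and $m$-sets $S\not\ni k$, such that for all $x$,

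$$\sum_k\log\Big(1+\frac{\lambda p_k}{I_k}\Big)\le m\log(1+\lambda)+\frac{\lambda(m+1)}s\sum_{k,S}\frac{\mu_{k,S}(p)}{\sum_{j\in S}\psi(x_{kj})}. \tag{6}$$

This is clear if at most $m$ users are active. Otherwise, cap $p$ at its $(m+1)$-th largest entry and normalize it to a probability vector $q$, so that $q_k\le1/(m+1)$. At most $m$ users are capped, and each contributes at most $\log(1+\lambda)$. Any other user contributes at most

$$\frac{\lambda q_k}{s\sum_{j\ne k}q_j\psi(x_{kj})}.$$

By (H), the vector $(q_j/(1-q_k))_{j\ne k}$ is a mixture of uniform distributions on $m$-sets $S$. Let $\mu_{k,S}$ be $q_k$ times the mixture weight. Convexity of $1/t$ and $1-q_k\ge m/(m+1)$ give (6).

The reciprocal of a sum of $m$ independent unit exponentials has mean $1/(m-1)$. For fixed $p$, apply Jensen's inequality in the direct gains, followed by (6) with $\lambda=1$ and $m=2$. This gives the bound on $R_0$.

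For $R^*$, fix $\eta\in(0,1)$ and a small $\varepsilon>0$. About $K^{1-\eta}$ users have $g_k\ge\eta\ell$. Join two of them if both of their cross gains are at most $\varepsilon$. This is a random graph with constant edge probability $q_0=(1-e^{-\varepsilon/s})^2$. By [13], with probability tending to one it has a clique of size

$$(2-o(1))(1-\eta)\ell/\log(1/q_0),$$

which is at most $\ell$. Activating this clique gives each member $\gamma_k\ge\eta/(2\varepsilon)$. Since $\log(1/q_0)=2\log(1/\varepsilon)+O(1)$, letting $\varepsilon\to0$ and then $\eta\to0$ completes the proof. ∎

## Appendix C. Proof of Claim 2

Let $\bar\psi$ be $\psi$ with its argument clipped to $[-\ell,\ell]$. Mills' ratio gives $(\log\psi)'(t)\le C(1+|t|)$, so $\log\bar\psi$ is $C\ell$-Lipschitz. Call a function $f(p,u)\in[0,K^C]$ *regular* if

$$f(p,u)\le e^{C\ell\|u-u'\|_\infty}f(p,u')\quad\text{for all }p,u,u'.$$

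Let $\bar r_k(p,u)$ be the rate of user $k$, computed with $\bar\psi$ from the $k$-th row $u$ of the input. It is regular, because $\log\log(1+\gamma)$ is 1-Lipschitz in $\log\gamma$. Replacing $R$ by $\sum_k\bar r_k$ changes any test rate by $o(1)$. Below, $\xi\sim\mathcal N(0,I_d)$ is independent of $p$.

**Part 1.** Let $P$ project onto the span of the training inputs, and let $P^\perp=I-P$. By invariance, given the training data, the law of $p$ depends on $x$ only through $Px$ and $\|P^\perp x\|$. We may therefore realize the test input as

$$x=Px+\|P^\perp x\|\,P^\perp\xi/\|P^\perp\xi\|.$$

The vector $x-\xi$ has a rotation-invariant law, and w.o.p. its norm is at most $C(\sqrt N+\ell)$. Hence w.o.p. $\|x-\xi\|_\infty\le C\ell(\sqrt N+\ell)/K\le K^{-c}$. Regularity gives

$$\mathbb ER(p;x)\le(1+o(1))\mathbb ER(p;\xi)+o(1)\le R_0+o(1).$$

**Reduction for Parts 2 and 3.** Replace any label with more than $\ell^{16}$ nonzero entries by zero. By Claim 1, this changes the test rate negligibly. The labels remain user-symmetric and now take at most $e^B$ values, where $1\le B=K^{o(1)}$. A *block* is a set $J\subseteq[K]^2$ of input coordinates.

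**Lemma 2.** Let $a<4$, and consider SL under Assumptions 1 and 2. Take a family of at most $K^C$ blocks. Suppose each block has $M$ pairwise disjoint images under permutations of the users, where $N/M\le K^{2-c}$. If the functions $f_J$ are regular with a common constant, then

$$\mathbb E\sum_Jf_J(p,x_J)\le(1+o(1))\,\mathbb E\sum_Jf_J(p,\xi_J)+o(1).$$

*Proof.* Draw an independent Haar matrix $U\in SO(d)$. By invariance, we may give the learner the data $\mathcal D=(z^{(n)},y^{(n)})_{n\le N}$ and the test input $z$, where $z^{(n)}=Ux^{(n)}$ and $z=Ux$. The rotated inputs are independent of $U$, so $I(U;\mathcal D)\le NB$. Also, $z$ is independent of $(U,\mathcal D)$, and $x_J=U_J^\top z$, where $U_J$ consists of the columns indexed by $J$.

**Step 1: Each block receives little information on average.** By [11, Prop. 11], disjoint blocks $J_i$ and nonnegative functions $F_i$ satisfy

$$\int\prod_iF_i(U_{J_i})^{1/2}\,dU\le\prod_i\Big(\int F_i(U_{J_i})\,dU\Big)^{1/2}.$$

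Take $F_i$ to be the posterior density of $U_{J_i}$ given $\mathcal D$, so that the right side equals 1. Apply the variational formula for relative entropy to $\frac12\sum_i\log F_i$, and average over $\mathcal D$. This yields

$$\sum_iI(U_{J_i};\mathcal D)\le2I(U;\mathcal D).$$

A permutation of the users acts on $\mathbb R^d$ with determinant 1 and preserves the joint law of a snapshot and its label. All images of $J$ therefore have the same mutual information with $\mathcal D$. Hence

$$I(U_J;\mathcal D)\le2NB/M. \tag{7}$$

**Step 2: This information concentrates.** Let $Q(y\mid x)$ be the law of a label, and define

$$Y_J=-\log\mathbb P\big(y^{(1:N)}\mid z^{(1:N)},U_J\big)=-\log\int\prod_nQ\big(y^{(n)}\mid Wx^{(n)}\big)\,dW.$$

The integral is over the subgroup of $SO(d)$ that fixes the coordinate vectors in $J$. Thus $Y_J$ is a function of the i.i.d. pairs $(x^{(n)},y^{(n)})$.

Deleting the $n$-th factor gives a variable that does not depend on the $n$-th pair. It differs from $Y_J$ by

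$$\Delta_n=-\log\mathbb P\big(y^{(n)}\mid z^{(1:N)},(y^{(i)})_{i\ne n},U_J\big)\ge0.$$

A label has at most $e^B$ values, so $\mathbb P(\Delta_n>B+t)\le e^{-t}$. The $n$-th Doob martingale difference of $Y_J$ equals that of $\Delta_n$, and so has $L^q$ norm at most $C_qB$. Burkholder's inequality gives, for every fixed $q\ge2$,

$$\|Y_J-\mathbb EY_J\|_q\le C_qB\sqrt N.$$

The same argument applies to the empty block.

The log-density of $(\mathcal D,U_J)$ with respect to the product of its marginals is $\iota_J=Y_\emptyset-Y_J$, and its mean is $I(U_J;\mathcal D)$. Choose a fixed $\delta>0$ for which both $2NB/M$ and $B\sqrt N$ are at most $K^{2-2\delta}$. By (7) and Markov's inequality with arbitrarily large $q$,

$$\iota_J\le K^{2-\delta}\quad\text{w.o.p.} \tag{8}$$

**Step 3: So little information is useless.** For $V\in SO(d)$, let $F(\mathcal D,V)$ be the mean of $f_J(p,V_J^\top z)$ over $z$ and the learner's randomness. Let $\bar F(\mathcal D)$ be its Haar average over $V$. For fixed $\mathcal D$, Markov's inequality shows that

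$$\mathcal A=\{V:F(\mathcal D,V)\le(1+1/\ell)\bar F(\mathcal D)\}$$

has Haar measure at least $1/(\ell+1)$.

If two subsets of $SO(d)$ are at Frobenius distance at least $r$, the product of their Haar measures is at most $Ce^{-cdr^2}$ [12]. Take $r=K^{-\delta/4}$. Outside a set of measure $C\ell\exp(-cK^{2-\delta/2})$, every $V$ is within distance $r$ of some $V'\in\mathcal A$. For such a pair, $\|(V-V')^\top z\|_\infty\le r\ell$ w.o.p. Regularity then gives

$$F(\mathcal D,V)\le(1+o(1))\bar F(\mathcal D)+\text{negligible}. \tag{9}$$

The inequality (9) involves $V$ only through $V_J$. Changing measure from the product law to the joint law, it fails at $(\mathcal D,U)$ with probability at most

$$\mathbb P(\iota_J>K^{2-\delta})+C\ell\exp\big(K^{2-\delta}-cK^{2-\delta/2}\big).$$

This is negligible by (8). Therefore $\mathbb Ef_J(p,x_J)\le(1+o(1))\mathbb E\bar F+\text{negligible}$.

Finally, for an independent Haar matrix $V$, we may replace $V^\top z$ by $\|z\|\xi/\|\xi\|$. W.o.p. this is within $C\ell^2/K$ of $\xi$ in the maximum norm. Regularity gives $\mathbb E\bar F\le(1+o(1))\mathbb Ef_J(p,\xi_J)+\text{negligible}$. All bounds are uniform in $J$, so we can sum over the family. ∎

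**Part 2.** Apply Lemma 2 to the $K$ rows, with $M=K$ and the functions $\bar r_k$. Its hypothesis holds for $a<3$. Since $\xi$ is independent of $p$, the test rate is at most $(1+o(1))R_0+o(1)=R_0+o(1)$.

**Part 3.** Replacing every direct gain by $\ell$ lowers the expected rate by at most

$$\sum_k\mathbb E\log^+(g_k/\ell)\le Ke^{-\ell}/\ell=1/\ell.$$

Fix $m\ge2$ and apply (6) with $\lambda=\ell$. With probability $1-O(K^{-2})$, no coordinate is clipped and every $\psi(x_{kj})$ is at least $K^{-4}$. The complementary event contributes $o(1)$, because the left side of (6) is at most $K\log(1+\ell)$. We may therefore replace the summands in (6) by the regular functions

$$f_{k,S}(p,u)=\frac{\mu_{k,S}(p)}{\max\{K^{-4},\sum_{j\in S}\bar\psi(u_j)\}}.$$

Each block $\{k\}\times S$ has $M=K\lfloor(K-1)/m\rfloor$ disjoint images, so Lemma 2 applies for $a<4$. Evaluated at $\xi$, the sum of these functions has mean at most $1/(m-1)+o(1)$. The test rate is thus at most

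$$m\log(1+\ell)+\Big(\frac{m+1}{m-1}+o(1)\Big)\frac\ell s.$$

Since $m$ is arbitrary, the proof is complete. ∎

## Appendix D. Proof of Claim 3

**Lemma 3.** Fix $\varepsilon\in(0,\frac12)$ and put $t=\sqrt{2(1-\varepsilon)\ell}$. W.o.p., every allocation satisfying

$$p_k\ge\tfrac12\ \text{ if }x_{kk}\ge t+1,\qquad p_k\le K^{-2}\ \text{ if }x_{kk}\le(1-\varepsilon)t$$

has rate at least $(1-o(1))(1-\varepsilon)^3\ell/s$. In particular, $\max_pR\ge c\ell$ w.o.p.

*Proof.* By Chernoff's bound, w.o.p. the total power is $T\ge K^{\varepsilon-o(1)}$. On $\mathcal E$, (H) shows that all but $\nu$ users have $I_k\le(1+o(1))sT$. Each of those users earns at least $(1-o(1))g_kp_k/(sT)$. The exceptional users, together with those having $x_{kk}\le(1-\varepsilon)t$, carry power at most $\nu+1=o(T)$. All remaining users have $g_k\ge(1-\varepsilon)^3\ell$, since $\psi(u)\ge u^2/2$ for $u\ge0$. ∎

**Lemma 4.** The maximizer of (1) is almost surely unique. With probability $1-O(K^{-2})$, all allocations within $\varepsilon_K=e^{-\ell^2/2}$ of the optimal rate are at negligible distance from one another.

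*Proof.* Fix all gains except $g_k=e^u$, and let $F(u)$ be the optimal rate. For fixed $p$, the rate is convex in $u$ with derivative $w_k\in[0,1]$. Every $\varepsilon$-optimal $p$ therefore satisfies, for $h>0$,

$$\frac{F(u)-F(u-h)-\varepsilon}h\le w_k(p)\le\frac{F(u+h)-F(u)+\varepsilon}h.$$

The function $F$ is 1-Lipschitz, and the density of $\log g_k$ has bounded variation. So this interval has expected length at most $Ch+2\varepsilon/h$.

Taking $\varepsilon=0$ and $h\to0$ shows that almost surely all maximizers have the same vector $\gamma$. Taking $\varepsilon=\varepsilon_K$ and $h=\sqrt{\varepsilon_K}$ shows that w.o.p. the vectors $\gamma$ of all $\varepsilon_K$-optimal allocations differ negligibly. Here we used $\gamma_k\le\ell^2$ on $\mathcal E$.

It remains to recover $p$ from $\gamma$. Let $\Gamma\ge1$ bound all gains. For two allocations $p,p'$, the identity $p_k=\gamma_kI_k/g_k$ gives, entrywise,

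$$|p-p'|\le A|p-p'|+\zeta\mathbf 1,\qquad A=\operatorname{diag}(p'_k/I'_k)\,G^\circ,\quad\zeta=\frac{K\Gamma\|\gamma-\gamma'\|_\infty}{\min_kg_k}.$$

The positive vector $v=p'+\mathbf 1/(K\Gamma)$ satisfies $Av\le v-\mathbf 1/(K\Gamma)$. Evaluating the displayed inequality at a coordinate that maximizes $|p_k-p'_k|/v_k$ yields $\|p-p'\|_\infty\le2K\Gamma\zeta$. Both assertions follow, since $\min_kg_k\ge K^{-3}$ with probability at least $1-K^{-2}$. ∎

**Part 1.** The function $R(\,\cdot\,;x)$ almost surely determines $x$. Its value at the unit vector $e_k$ gives $g_k$, and the poles of

$$u\mapsto\partial_jR(ue_k)=\frac{g_j}{1+G_{jk}u}-\frac{G_{kj}g_ku}{1+g_ku}$$

give $G_{jk}$. For $N\ge d$, express the test input as the minimum-norm linear combination of the training inputs. The coefficients are rotation invariant. Apply them to the snapshots decoded from the feedback, and solve (1). This attains $R^*$.

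For GD, take the network $p=\operatorname{sigmoid}(Wx+\beta)$ and the loss $-\sum_nR(p(x^{(n)});x^{(n)})$. With $\varepsilon,t$ as in Lemma 3, set

$$b_0=\frac{4\ell}\varepsilon,\quad\rho=\operatorname{sigmoid}(-b_0),\quad\kappa=\mathbb E[x_{11}\psi(x_{11})]>0,\quad\lambda=\frac{b_0}{1+\kappa t}.$$

Initialize $W=0$ and $\beta=-b_0\mathbf 1$, and use the step size $\lambda/(N\rho(1-\rho))$. Since $\rho\le K^{-8}$, on $\mathcal E$ we have $\partial_kR(\rho\mathbf 1)=g_k+O(K^{-6})$.

The vector $N^{-1}\sum_ng_k^{(n)}x^{(n)}$ has mean $\kappa e_{kk}$. The Euclidean norm of its error has $L^q$ norm at most $C_qK/\sqrt N$ for every fixed $q$, so w.o.p. it is at most $K^{-c}$. Likewise, $N^{-1}\sum_ng_k^{(n)}=1+O(K^{-c})$ w.o.p. After the step, the $k$-th pre-activation on a fresh input is therefore w.o.p.

$$-b_0+\lambda(1+\kappa x_{kk})+o(1)=\lambda\kappa(x_{kk}-t)+o(1).$$

Since $\varepsilon\lambda\kappa t=(4-o(1))\ell$, Lemma 3 applies. Renaming $\varepsilon$ gives the claim.

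**Part 2.** Let $S$ be the support of the maximizer. An optimal label reveals $S$, because its entries are rounded up. Define $v_k=K\,\mathbb E[1\{k\in S\}\,x]$. Let $\alpha$ be its $(k,k)$ entry, which is the same for all $k$.

**Step 1: The other entries of $v_k$ are small.** Resample $x_{ij}$, and let $S'$ be the new support. By uniqueness, $S\ne S'$ requires $\{i,j\}\subseteq S$ or $\{i,j\}\subseteq S'$. Claim 1 and symmetry give

$$\mathbb P(S\ne S')\le K^{-|\{i,j\}|+o(1)}.$$

For $k\notin\{i,j\}$, symmetry and $|S\triangle S'|\le2\ell^{16}$ make $\mathbb P(k\in S\triangle S')$ smaller by a further factor $K^{-1+o(1)}$. Since $S'$ is independent of $x_{ij}$,

$$\big|\mathbb E[1\{k\in S\}x_{ij}]\big|\le\ell\,\mathbb P(k\in S\triangle S')+\text{negligible}.$$

Apart from $(k,k)$, this is at most $K^{-2+o(1)}$ at the $O(K)$ positions in row $k$, column $k$ or the diagonal. It is at most $K^{-3+o(1)}$ elsewhere. Hence

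$$\|v_k-\alpha e_{kk}\|\le K^{-1/2+o(1)}. \tag{10}$$

**Step 2: Very weak links are inactive.** Put $\varepsilon_0=e^{-\sqrt\ell}$. We show that $\mathbb P(k\in S,\ g_k\le\varepsilon_0)$ is negligible. Assume this event. Assume also $\mathcal E$, the bound $\max R\ge c\ell$, and the conclusion of Claim 1 for the networks with and without user $k$.

Let $p$ be the maximizer, and let $V=\{i\ne k:G_{ik}\le\sqrt{\varepsilon_0}\}$. Stationarity gives $\sum_{i\ne k}G_{ik}w_i/I_i\le\varepsilon_0$, while $I_i\le1+\ell^{18}$. So the users outside $V$ contribute $o(1)$ to $\sum_iw_i$. On the other hand, $\log(1+\gamma_i)\le w_i(1+\log(1+\ell^2))$. Thus $J_0=S\cap V$ satisfies

$$\sum_{i\in J_0}w_i\ge j_0+1,\qquad j_0=\lceil c\ell/\log\ell\rceil.$$

Delete user $k$. The restriction of $p$ is $\varepsilon_0$-optimal in the smaller network, and its values $w_i$ do not decrease. Now boost the direct gains in $J_0$ by the factor $e^h$, where $h=\ell^{-3}$. By convexity, the rate of this restriction rises by at least $h(j_0+1)$.

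Let $p''$ maximize the boosted problem, and put $J=J_0\cap\operatorname{supp}p''$. The boost raised the rate of $p''$ by at most $h|J|$. Since $\varepsilon_0\le h$, it follows that $|J|\ge j_0$. Moreover, $p''$ remains a maximizer when only $J$ is boosted, and it has at most $\ell^{16}$ active users by Claim 1.

We take a union bound over $J$. The set $V$ is independent of the smaller network, and $\mathbb P(J\subseteq V)\le(\sqrt{\varepsilon_0}/s)^{|J|}$. On gains at most $2\ell^2$, boosting multiplies each density by at most $e^{2h\ell^2}\le2$. Writing $S_-$ for the optimal support of the unboosted smaller network, the probability is at most

$$\sum_{|J|\ge j_0}\Big(\frac{2\sqrt{\varepsilon_0}}s\Big)^{|J|}\mathbb P\big(J\subseteq S_-,\ |S_-|\le\ell^{16}\big)\le\sum_{j\ge j_0}\Big(\frac{2\ell^{16}\sqrt{\varepsilon_0}}s\Big)^j.$$

This is at most $\exp(-c\ell^{3/2}/\log\ell)$, which is negligible.

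**Step 3: The signal $\alpha$ is large.** The optimal rate is nondecreasing in $g_k$, and the maximizer is unique. So almost surely $k\in S$ exactly when $x_{kk}>\tau$, for a threshold $\tau\in[-\infty,\infty]$ determined by the other coordinates. Thus

$$\alpha=K\,\mathbb E\varphi(\tau),\qquad\mathbb E[1-\Phi(\tau)]=\mathbb P(k\in S)\ge1/K.$$

Define $t_0$ by $\psi(t_0)=\varepsilon_0/2$. Then

$$\mathbb P(\tau<t_0)\,\mathbb P(\varepsilon_0/2\le g_k\le\varepsilon_0)\le\mathbb P(k\in S,\ g_k\le\varepsilon_0),$$

so $\mathbb P(\tau<t_0)$ is negligible. The normal hazard rate is increasing, so for $\tau\ge t_0$,

$$\varphi(\tau)\ge\varphi(t_0)(1-\Phi(\tau))\ge c\varepsilon_0(1-\Phi(\tau)).$$

Hence $\alpha\ge c\varepsilon_0=K^{-o(1)}$.

**Step 4: The learner.** Compute $\hat v_k=\frac KN\sum_n1\{y_k^{(n)}>0\}\,x^{(n)}$, and set $p_k=1\{\langle\hat v_k,x\rangle\ge\alpha t\}$. This rule is invariant. Truncate the coordinates at $\pm\ell$ and use $\mathbb P(k\in S)\le K^{-1+o(1)}$. Bernstein's inequality then gives, w.o.p.,

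$$\|\hat v_k-v_k\|\le K^{o(1)}\sqrt{K^3/N}.$$

For $a>3$, together with (10) and Step 3, this shows that w.o.p. $\langle\hat v_k,x\rangle/\alpha=x_{kk}+o(1)$ for all $k$. Apply Lemma 3, and let $\varepsilon\to0$ sufficiently slowly.

**Part 3.** The learner first applies a Haar matrix $U\in O(d)$ to all its inputs, which makes it invariant. Call the results $z^{(n)}$ and $z$. Let $\mathcal U\subset O(d)$ be an $e^{-\ell^2}$-net in operator norm, with $\log|\mathcal U|\le CK^4\ell^2$. The learner chooses $\hat U\in\mathcal U$ such that every $y^{(n)}$ is $\varepsilon_K$-optimal for $\hat U^\top z^{(n)}$. It outputs the maximizer for $\hat U^\top z$, or zero if no such $\hat U$ exists.

On $\|x\|_\infty\le2\ell$, the rate is Lipschitz in $(p,x)$ with a constant polynomial in $K$. So w.o.p. the net point nearest to $U$ qualifies.

Fix $0<\delta<\min\{a-4,1\}$ and condition on $U$. A net point for which a fresh label fails the test with probability above $K^{-\delta}$ qualifies with probability at most $e^{-NK^{-\delta}}$. By a union bound, w.o.p. no such point qualifies.

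Thus, with probability $1-O(K^{-\delta})$, both the output and the optimal label of $x$ are $\varepsilon_K$-optimal for $\hat U^\top z$. This vector is standard Gaussian given $U$ and $\hat U$. By Lemma 4, the two allocations are negligibly close outside an event of probability $O(K^{-\delta})$, and then so are their rates on $x$. By (3), the exceptional event costs at most $O(K^{-\delta}\ell^3)+o(1)$. The test rate is therefore $R^*-o(1)$. ∎
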